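\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ii}{{\rm\bf i}}
\newcommand{\ee}{{\bf e}}
\newcommand{\Poly}{{\tt Poly}}
\newcommand{\Lin}{{\tt Lin}}
\newcommand{\Semi}{{\tt Semi}}
\newcommand{\NT}{{\rm NT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\old}{{\rm old}}
\newcommand{\new}{{\rm new}}

\title{Linear Programs with Nonlinear or Disjunctive Constraints Define Exactly the Effective $F_\sigma$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Tiwari showed that termination over the reals is decidable for loops
with one linear update and a conjunction of linear conditions. Xia and
Zhang conjectured that polynomial conditions make it undecidable. We
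determine exactly what such loops can express. Call a variable a
parameter if the update does not change it. We prove that a subset of
$\RR^k$ is the set of parameter values for which some loop has an
infinite real run if and only if it is an effective $F_\sigma$ set.
This holds for conjunctions of strict polynomial inequalities. It also
holds for purely linear inequalities, if disjunction is allowed in the
loop condition. For both classes, termination on all real inputs is
$\Pi^0_2$-complete, even for one fixed update matrix of large
dimension. In particular, the conjecture of Xia and Zhang is true, and
Tiwari's theorem does not extend to disjunctive linear conditions.
\end{abstract}

\section{Introduction}
Among the simplest programs with a nontrivial termination problem are
the loops
\[{\bf while}\quad (G(X))\quad \{X:=AX\},\]
where $X$ is a vector of real variables and $A$ is a rational matrix.
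Such a loop is deterministic, its body has no branches, and it has no
initialization. In \cite{Tiw} Tiwari showed how to decide termination
on all real inputs when the guard $G$ is a conjunction of linear
inequalities. Rational and integer inputs were treated in
\cite{Bra,HOW}.

We study three larger classes of guards, all with rational
coefficients.
\begin{description}
\item[\Poly:] conjunctions of strict polynomial inequalities $P(X)>0$.
\item[\Lin:] formulas built with $\wedge$ and $\vee$ from linear
inequalities $b\cdot X\ge c$.
\item[\Semi:] arbitrary Boolean combinations of polynomial
inequalities.
\end{description}
In \cite{XZ} Xia and Zhang proved that termination of \Poly\ loops is
undecidable over the integers. Over the reals they gave an algorithm
that needs a nondegeneracy assumption, and they conjectured that the
general problem is undecidable.

Real termination with nonlinear guards is known to be decidable when
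the eigenvalues of $A$ are real \cite{HFG}, and when the guard defines
a compact set \cite{NOW,DC}. The published undecidability results that
we know use resources which our loops lack. These include piecewise
affine updates \cite{Blon}, polynomial updates from a given input
\cite{Moo}, a prescribed set of inputs together with repeated visits to
a target \cite{KKOW}, and nondeterministic updates over the integers
\cite{ZZG}. In the last setting Zhao et al.\ obtain
$\Pi^0_2$-completeness, but their problem is decidable over the reals.
Our difficulty is that the variables range over a continuum and that
every tail of an infinite run is again an infinite run. We can
therefore neither start a counter at zero nor fix the phase of a
rotation.

To measure the power of a loop, we choose $k$ variables that the update
leaves unchanged. We then consider the set $\NT\subseteq\RR^k$ of their
values in infinite runs. Our contributions are the following. First,
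$\NT$ is an effective $F_\sigma$ set for every \Semi\ loop
(Theorem~\ref{th:upper}). Second, and mainly, every effective
$F_\sigma$ set is $\NT$ for some \Poly\ loop and for some \Lin\ loop
(Theorem~\ref{th:main}). This is an analogue, for loops over the reals,
of the theorem that Diophantine sets and recursively enumerable sets
coincide \cite{Mat}. Finally, termination over the reals is
$\Pi^0_2$-complete for each of the three classes, even for a fixed
matrix (Theorem~\ref{th:complete}). The dimensions of our loops are
very large, and we make no claim about small dimensions.

The construction uses several classical ideas. The link between an
orbit that avoids shrinking targets and uniform Diophantine
approximation goes back to Khintchine \cite{Khi}; see also \cite{BL}.
Our rotation angles come from Pad\'e approximation of logarithms near
$1$, as in \cite{Bak64,RT}. We also use Ruzsa's covering argument
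\cite{TV}, Erd\H{o}s's splitting of a real number into Liouville
numbers \cite{Erd}, and the halving variable of \cite{XZ}. The main new
step is a loop that recognizes, up to an arbitrarily small loss in the
exponents, whether its real parameters satisfy a given uniform
approximation condition.

Section 2 proves the upper bound. Section 3 presents the construction,
treats its parts in separate subsections, and ends with the proof of
correctness. Section 4 derives the degree of the termination problem,
and Section 5 concludes.

\section{Upper Bound for \Semi\ over $\RR$}
\begin{definition}
An {\em infinite run} of a loop is an orbit $(A^NX)_{N\ge0}$, with $X$
real, all of whose points satisfy the guard. The loop is {\em
terminating} if it has no infinite run. A {\em parameter} is a variable
that the update does not change. For a loop $L$ with $k$ designated
parameters, $\NT(L)\subseteq\RR^k$ is the set of values they take in
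infinite runs.
\end{definition}

\begin{definition}
A subset of $\RR^k$ is {\em effectively closed} if its complement is
the union of a recursively enumerable family of open cubes with
rational vertices. An {\em effective $F_\sigma$ set} is a union
$\bigcup_{i\in\NN}\cF_i$ of sets that are effectively closed uniformly
in $i$.
\end{definition}

Examples are $\ZZ$, $\QQ$, the Cantor set and the graph of the sine
function. Throughout, $|\cdot|$ is the maximum norm.

\begin{theorem}\label{th:upper}
For every \Semi\ loop $L$, the set $\NT(L)$ is an effective $F_\sigma$
set. Termination of \Semi\ loops over $\RR$ belongs to $\Pi^0_2$.
\end{theorem}
\begin{proof}
Write the guard with $\wedge$ and $\vee$ from atoms $P\ge0$ and $P>0$.
Let $n$ be the dimension of $A$. Compute the number $M$ of roots of
unity in the splitting field of its characteristic polynomial. The
nonzero eigenvalues of $A^M$ generate a torsion-free group.

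Fix an atom $P$, a residue $r$ modulo $M$ and a real vector $X$.
Consider the terms $P(A^NX)$ with $N\ge n$ and $N\equiv r$. They form a
nondegenerate linear recurrence sequence. By the Skolem--Mahler--Lech
theorem \cite{Lech}, either all of them vanish or only finitely many
do. The order of the recurrence is at most the number $s$ of monomials
of degree at most $\deg P$. So all terms vanish exactly when
$Z_{P,r}(X)=0$, where the polynomial $Z_{P,r}$ is the sum of the
squares of the first $s$ terms.

For $N\ge i\ge n$, obtain $G_{N,i}(X)$ from $G(A^NX)$ by replacing each
strict atom with
\[P(A^NX)\ge0\ \wedge\ Z_{P,\,N\bmod M}(X)\ge 1/i .\]
This is a closed condition. If $X$ starts an infinite run and $i$ is
large, then $G_{N,i}(X)$ holds for all $N\ge i$. Conversely, if
$G_{N,i}(X)$ holds for all $N\ge i$, then $G(A^NX)$ holds for all large
$N$. A tail of the orbit is then an infinite run with the same
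parameters.

Let $\cF_{i,j}$ be the projection to the parameters of the set
\[\{X:\ |X|\le i\ \mbox{ and }\ G_{N,i}(X)\mbox{ for }i\le N\le j\}.\]
By compactness, $\NT(L)=\bigcup_i\bigcap_j\cF_{i,j}$. Each $\cF_{i,j}$
is compact, and Tarski's procedure \cite{Tar} decides whether it is
empty and whether it meets a given rational cube. This proves the first
claim. Moreover, $L$ is terminating if and only if
$\forall i\,\exists j\ \cF_{i,j}=\emptyset$. \qed
\end{proof}

\section{Loops for All Effective $F_\sigma$ Sets}

Our loop rotates a point of a torus and exits when the point enters a
thin shrinking target, whose shape depends on the parameters. The
target can be avoided forever only if, at every scale, some integer
vector obstructs the approach. With many targets at once, these vectors
force the parameters to have very good approximations at every scale.
Successive approximations then serve as the configurations of a counter
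machine.

We write $\|x\|$ for the distance from $x$ to $\ZZ$ and $\ee_j$ for the
unit vectors. Constants in $\ll$ and $O(\cdot)$ may depend on the fixed
data, including the orbit under discussion, but never on the varying
scale. A {\em body} is a compact convex neighbourhood $\Omega$ of $0$
with $\Omega=-\Omega$, and $\Omega^\circ$ is its polar. We need the
following transference theorem.

\begin{lemma}{\rm\cite{Cas}}\label{le:transfer}
For each $n$ there is $c_n>0$ with this property. If some translate of
a body $\Omega\subset\RR^n$ misses a lattice, then $c_n\Omega^\circ$
contains a nonzero vector of the dual lattice.
\end{lemma}

\subsection{Choice of the Rotation Angles}

\begin{lemma}\label{le:angles}
Let $d\ge1$ and $0<\eta\le1$. There are $C\ge1$ and proportional
vectors $\theta,\omega\in\RR^d$, with all
$e^{2\pi\ii\theta_j}\in\QQ(\ii)$, such that
\begin{enumerate}
\item[\rm(a)] $\|\xi\cdot\theta\|\gg|\xi|^{-C}$ for all nonzero
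$\xi\in\ZZ^d$;
\item[\rm(b)] $\|\xi\cdot\omega\|\gg|\xi|^{-d-\eta}$ for all nonzero
$\xi\in\ZZ^d$;
\item[\rm(c)] for all $T\ge1$ and $v\in\RR^d$ there is $\xi\in\ZZ^d$
with $|\xi-v|\ll T^{1+\eta}$ and $\|\xi\cdot\omega\|\ll T^{\eta-d}$.
\end{enumerate}
The implied constants do not depend on $\xi$, $T$ or $v$.
\end{lemma}
\begin{proof}
Choose distinct primes $p_1,\ldots,p_d>2d$ congruent to $1$ modulo $4$.
Choose a large integer $a$ with $p_j\mid a^2+j^2$ for every $j$. Put
\[\omega_j=\int_0^j\frac{dx}{a^2+x^2},\qquad
\theta_j=\frac a\pi\,\omega_j,\qquad\mbox{so that}\qquad
e^{2\pi\ii\theta_j}=\frac{a+\ii j}{a-\ii j}.\]
Some Gaussian prime above $p_j$ divides $a+\ii j$ and none of the other
numbers $a\pm\ii l$, $1\le l\le d$. Hence $1,\theta_1,\ldots,\theta_d$
are linearly independent over $\QQ$. By Baker's theorem
\cite[Theorem~3.1]{Bak75}, a nonzero integer linear form in fixed
logarithms of algebraic numbers is bounded below by a constant times a
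fixed negative power of its largest coefficient. This gives (a).

For (b), let $\Delta(y)=y\prod_{l=1}^d(y-l^2)$ and
\[P_\nu(y)=\frac{4^\nu y^{1/2}}{\nu!}\,\frac{d^\nu}{dy^\nu}
\bigl(y^{-1/2}\Delta(y)^\nu\bigr).\]
The numbers $4^\nu\binom{m-1/2}{\nu}$, $m\in\NN$, are the Taylor
coefficients of $(1+4z)^{m-1/2}$ and so are integers. Thus $P_\nu$ is
an integer polynomial of degree $d\nu$, with coefficients growing at
most exponentially in $\nu$. On each interval $[(l-1)^2,l^2]$,
$1\le l\le d$, integration by parts gives, for smooth $f$,
\begin{equation}\label{eq:parts}
\int P_\nu f\,y^{-1/2}\,dy=\frac{(-4)^\nu}{\nu!}
\int\Delta^\nu f^{(\nu)}\,y^{-1/2}\,dy .
\end{equation}
This vanishes for polynomials $f$ of degree less than $\nu$, so $P_\nu$
has $\nu$ zeros in each of the $d$ intervals. These are all its zeros,
and hence $|P_\nu(-a^2)|\ge a^{2d\nu}$.

Put $q_\nu={\rm lcm}(1,\ldots,2d\nu)\,|P_\nu(-a^2)|$ and $q_0=1$. The
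quotient $(P_\nu(x^2)-P_\nu(-a^2))/(x^2+a^2)$ is an integer polynomial
of degree less than $2d\nu$. Integrate it over $[0,j]$ and use
(\ref{eq:parts}) with $f=1/(a^2+y)$. We get
\[a^{2d\nu}\le q_\nu\le(Ba^{2d})^\nu,\qquad
\|q_\nu\omega_j\|\le(B/a^2)^\nu,\]
where $B\ge2$ depends only on $d$. We take $a$ so large that
$a^{2d+2}/B\ge(Ba^{2d})^{1+1/(d+\eta)}$.

Let $\xi\ne0$ and $\ell=\|\xi\cdot\omega\|$. The number
$e^{2\ii a\,\xi\cdot\omega}$ is algebraic and different from $1$, so
$\ell>0$ by the Hermite--Lindemann theorem. Let $\nu$ be maximal with
$(Ba^{2d})^\nu\ell\le1/2$. Then
$q_\nu\ell=\|q_\nu\,\xi\cdot\omega\|\le d|\xi|(B/a^2)^\nu$. Therefore
\[\ell\le d|\xi|(B/a^{2d+2})^\nu\ll|\xi|\,\ell^{1+1/(d+\eta)},\]
which is (b).

For (c), consider the unimodular lattice
$\{(\xi,\xi\cdot\omega-m):\xi\in\ZZ^d,\ m\in\ZZ\}$ and the body
$[-T,T]^d\times[-T^{-d},T^{-d}]$. By (b), the first minimum satisfies
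$\lambda_1^{d+1+\eta}\gg T^{-\eta}$. Minkowski's second theorem gives
$\lambda_{d+1}\le\lambda_1^{-d}\ll T^\eta$. So the body, dilated by
$O(T^\eta)$ and centred at $(v,0)$, contains a lattice point. \qed
\end{proof}

\subsection{Main Construction}\label{sec:main}

\begin{definition}
Let $g=(g_1,\ldots,g_s)$ be a family of vectors spanning $\RR^n$, and
let $\alpha\in\QQ^s$. We call $g$ {\em $\alpha$-singular} if, for all
large real $H$, the body
\[B(g,\alpha,H)=\Bigl\{\sum_j\lambda_jg_j:\
|\lambda_j|\le H^{\alpha_j}\Bigr\}\]
contains a nonzero point of $\ZZ^n$. We write $\alpha+\eta$ for the
result of adding $\eta$ to every entry of $\alpha$.
\end{definition}

Multiplying $\alpha$ by a positive rational number does not change this
property.

\begin{example}
Let $g_1=(1,t)$, $g_2=(0,1)$ and $\alpha=(1,-2)$. We ask for integers
$(q,p)\ne0$ with $|q|\le H$ and $|qt-p|\le H^{-2}$. Two solutions at
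large scales between $H$ and $2H$ have determinant less than $1$ in
absolute value, so they are proportional. It follows that $g$ is
$\alpha$-singular exactly when $t\in\QQ$.
\end{example}

We now build a linear update together with some conditions on its
orbits. The conditions are turned into a guard in
Subsection~\ref{sec:guard}. The input consists of $n\ge2$,
$\alpha\in\QQ^s$ with $|\alpha|\le1/10$, and a rational $\eta$ with
$0<\eta\le1/100$.

\medskip
\noindent{\bf Construction}~~{\tt Test}$(n,\alpha,\eta)$
\begin{description}
\item[Step 0] Choose integers $R\ge3/\eta$ and $F$ with
$\eta(1+\eta)^F\ge2$. Put $J=FR$ and choose an even integer
$D\ge12Jn^2/\eta$. Put
\[V=(\RR^n)^{\otimes D}\otimes\RR^J,\qquad d=\dim V+1.\]
Take $\theta,\omega,C$ from Lemma~\ref{le:angles}. Choose an odd
integer $M>0$ such that $\varepsilon=(d-1)/M$ is at most $\eta$ and at
most $1/(2C)$. Choose integers $m_1,\ldots,m_s$ such that
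$b_j=\varepsilon m_j$ satisfies
\[1+\alpha_j+6\eta\le b_j\le1+\alpha_j+7\eta .\]

\item[Step 1] The parameters are the entries of $g$, the entries of a
linear map $U:V\to\RR^d$, and a number $u_0$. For $1\le j\le d$ there
is a pair of variables $(x'_j,x_j)$, which the update rotates by
$2\pi\theta_j$. The remaining variables are the coefficients of two
real trigonometric polynomials $f,w$ on $\RR/\ZZ$ of degree at most
$M$. They are updated simultaneously by
\[f:=f(\cdot+\theta_d),\qquad w:=(w+f)(\cdot+\theta_d).\]
The whole update has a rational matrix. Let $W$ be the linear form
$w(0)$.

\item[Step 2] The {\em equations} are
\[u_0\det(U\,|\,\ee_d)=1,\qquad x_j^2+x_j'^2=1\quad(1\le j\le d),
\qquad f(0)=x_d^M .\]
When they hold, we write $(x'_j,x_j)=(\cos2\pi y_j,\sin2\pi y_j)$ with
$y\in[-\frac12,\frac12)^d$. Let $\hat y_j$ be a Taylor polynomial of
$\arcsin x_j$, of degree so large that
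$\hat y=2\pi y+O(|y|^{4/\varepsilon})$ near $y=0$.

\item[Step 3] Let
$\Gamma=\{\ee_1,\ldots,\ee_n,\ee_2-\ee_1,\ldots,\ee_n-\ee_1\}
\subset\RR^n$. A {\em pattern} is a linear map
$\iota:\RR^n\otimes\RR^J\to V$ of the form
\[\iota(z\otimes\lambda)=\ell_1\otimes\cdots\otimes\ell_{i-1}\otimes z
\otimes\ell_{i+1}\otimes\cdots\otimes\ell_D\otimes\lambda,\]
where $1\le i\le D$ and the other $D-1$ factors $\ell_\nu$ lie in
$\Gamma$. For each pattern put $u_{\iota jl}=U\iota(g_j\otimes\ee_l)$
and
\[\Phi_\iota=\sum_{j=1}^d\frac{(1-x'_j)^2}{x_d^2}
+\sum_{j=1}^s\sum_{l=1}^J
\frac{(u_{\iota jl}\cdot\hat y)^2}{x_d^{2m_j}} .\]
\end{description}

\begin{definition}
Consider an orbit that satisfies the equations at all times. It is {\em
strongly safe} if, at all times and for all patterns, $x_d\ne0$ and
$\max(W^2,\Phi_\iota)>1$. It is {\em weakly safe} if, at all times and
for all patterns, $x_d=0$ or $\max(W^2,\Phi_\iota)\ge1/2$.
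\end{definition}

On any orbit that satisfies the equations, we have at time $N$
\begin{equation}\label{eq:orbit}
y\equiv N\theta+\varphi\pmod{\ZZ^d},\qquad
W=Nx_d^M+w_0(y_d-\varphi_d),
\end{equation}
where $\varphi$ and $w_0$ are the initial values of $y$ and $w$. The
time $N$ will correspond to the scale $H=N^{1/(d-1)}$.

\subsection{From Singular Families to Safe Orbits}

\begin{lemma}\label{le:complete}
If $g$ is $\alpha$-singular, then {\tt Test}$(n,\alpha,\eta)$ has a
strongly safe orbit with parameter $g$.
\end{lemma}
\begin{proof}
We first choose $U$. Split the $J$ coordinates into $F$ groups of size
$R$, indexed by $p\in\ZZ/F$. This gives a decomposition
$V=\bigoplus_pV_p$. Put $T_i=2^{(1+\eta)^i}$. Start with the matrix
whose columns are $\ee_1,\ldots,\ee_{d-1}$. At stage
$i=i_0,i_0+1,\ldots$, replace each column $u$ belonging to
$V_{i\bmod F}$ with $T_i^{-1-2\eta}\xi$, where $\xi\in\ZZ^d$ satisfies
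\[|\xi-T_i^{1+2\eta}u|\ll T_i^{1+\eta},\qquad
\|\xi\cdot\omega\|\ll T_i^{\eta-d}.\]
Such a $\xi$ exists by Lemma~\ref{le:angles}(c), and the column moves
by $O(T_i^{-\eta})$. So the matrices converge to a limit $U$, and
$\det(U\,|\,\ee_d)\ne0$ if $i_0$ is large. A column chosen at stage $i$
is within $O(T_{i+F}^{-\eta})=O(T_i^{-2})$ of its limit.

Next we show that, for every pattern $\iota$ and all large $H$, there
is a nonzero $\xi\in\ZZ^d$ with
\begin{equation}\label{eq:honest}
\xi=\sum_{j,l}\lambda_{jl}u_{\iota jl}+O(1),\qquad
|\lambda_{jl}|\le H^{b_j-\eta},\qquad
|\xi\cdot\theta|\ll H^{1/4-d}.
\end{equation}
Take a nonzero integer point $z\in B(g,\alpha,H)$, so that
$|z|\ll H^{1/10}$. Take $i$ with $H\le T_i\le H^{1+\eta}$. For each of
the $R$ indices $l$ in the group $i\bmod F$, the vector
$\iota(z\otimes\ee_l)$ is an integer vector in $V_{i\bmod F}$. By the
choice of $U$, there are $\zeta_l\in\ZZ^d$ and $n_l\in\ZZ$ with
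\[\zeta_l=T_i^{1+2\eta}U\iota(z\otimes\ee_l)+O(H^{-1/2}),\qquad
\zeta_l\cdot\omega=n_l+O(H^{1/10+\eta-d}).\]
There are at least $H^3$ integer vectors $c\in[0,H^\eta]^R$, and
$\sum_lc_ln_l$ takes $O(H^2)$ values on them. So some integer vector
$c\ne0$ with $|c|\le H^\eta$ has $\sum_lc_ln_l=0$. Put
$\xi=\sum_lc_l\zeta_l$. It is nonzero because $U\iota$ is injective. It
satisfies (\ref{eq:honest}) because $T_i^{1+2\eta}\le H^{1+4\eta}$ and
$\theta$ is proportional to $\omega$.

Finally take $w_0=0$, choose $\varphi$ uniformly at random in
$\RR^d/\ZZ^d$, and start with $f=\sin^M2\pi(\cdot+\varphi_d)$. With the
right $u_0$ the equations hold, and almost surely $x_d$ never vanishes.
Suppose that $W^2\le1$ and $\Phi_\iota\le1$ at a large time $N$. Let
$H$ be the power of $2$ with $H^{d-1}\le N<(2H)^{d-1}$. Then
(\ref{eq:orbit}) and the definition of $\Phi_\iota$ give in turn
\[|x_d|\le H^{-\varepsilon},\qquad |y|\ll H^{-\varepsilon/2},\qquad
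|u_{\iota jl}\cdot y|\ll H^{-b_j}.\]
The vector $\xi$ of (\ref{eq:honest}), which depends only on $\iota$
and $H$, therefore satisfies
\[\|\xi\cdot\varphi\|\le|\xi\cdot y|+N|\xi\cdot\theta|
\ll H^{-\varepsilon/2},\]
with a constant independent of $\varphi$. Since $\xi\ne0$, this has
probability $O(H^{-\varepsilon/2})$. The sum of these probabilities
over all patterns and all powers of $2$ is finite. By the
Borel--Cantelli lemma, almost surely a tail of the orbit is strongly
safe. \qed
\end{proof}

\subsection{From Safe Orbits to Singular Families}

In this subsection we fix a weakly safe orbit whose parameter $g$ spans
$\RR^n$, and $H$ is any sufficiently large real number. The equations
make $U$ injective. Since $d\ge4/\eta$, Lemma~\ref{le:angles}(b) gives
the separation property
\begin{equation}\label{eq:sep}
\xi\in\ZZ^d\setminus\{0\},\quad|\xi\cdot\theta|\ll H^{3-d}
\qquad\Longrightarrow\qquad|\xi|\gg H^{1-\eta}.
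\end{equation}

\begin{lemma}\label{le:obstruct}
For every pattern $\iota$ there is $\xi_\iota\in\ZZ^d$ with
\[\xi_\iota=\sum_{j,l}\lambda_{jl}u_{\iota jl}+O(H^\varepsilon),\quad
|\lambda_{jl}|\ll H^{b_j},\quad
\|\xi_\iota\cdot\theta\|\ll H^{1-d},\quad
|\xi_\iota|\gg H^{2\varepsilon}.\]
\end{lemma}
\begin{proof}
As $M$ is odd, there is $\tau\ne0$ with
$|(2\pi\tau)^M+w_0(-\varphi_d)|<1/2$. As $\ee_d\notin UV$, there is a
vector $y^*$ orthogonal to $UV$ with $y^*_d=\tau$. Put
\[\Theta=\{y:\ |y|\le H^{-\varepsilon},\
|u_{\iota jl}\cdot y|\le H^{-b_j}\mbox{ for all }j,l\}.\]
Let $c>0$ be a small constant. Suppose that at some time $N$
\begin{equation}\label{eq:window}
|N-H^{d-1}|\le cH^{d-1},\qquad y\in H^{-\varepsilon}y^*+c\,\Theta .
\end{equation}
Then $x_d=H^{-\varepsilon}(2\pi\tau+O(c)+o(1))$. Since
$\varepsilon M=d-1$ and $\varepsilon m_j=b_j$, we obtain
\[W=(2\pi\tau)^M+w_0(-\varphi_d)+O(c)+o(1),\qquad
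\Phi_\iota=O(c^2)+o(1).\]
For small $c$ this contradicts weak safety.

So (\ref{eq:window}) never holds. In other words, a translate of the
body $c\,([-H^{d-1},H^{d-1}]\times\Theta)$ misses the lattice
$\{(N,N\theta+p):N\in\ZZ,\ p\in\ZZ^d\}$. The dual lattice is
$\{(m-\xi\cdot\theta,\xi):m\in\ZZ,\ \xi\in\ZZ^d\}$. By
Lemma~\ref{le:transfer} there is $(m,\xi)\ne0$ with
$|m-\xi\cdot\theta|\ll H^{1-d}$ and $\xi\in O(1)\,\Theta^\circ$.
Necessarily $\xi\ne0$. The polar $\Theta^\circ$ is the convex hull of
the vectors $\pm H^\varepsilon\ee_i$ and $\pm H^{b_j}u_{\iota jl}$,
which gives the stated form of $\xi$. The lower bound on $|\xi|$
follows from Lemma~\ref{le:angles}(a) and $\varepsilon\le1/(2C)$. \qed
\end{proof}

Different patterns may give unrelated vectors $\xi_\iota$. The next
lemma finds a small combination of them whose $n$ components are each
close to an integer vector. This is the purpose of the tensor power in
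Step 0.

\begin{lemma}\label{le:split}
There are $v_1,\ldots,v_s\in\RR^d$ with
$|v_j|\ll H^{1+\alpha_j+8\eta}$ such that the linear map
$\psi:\RR^n\to\RR^d$, $\psi(x)=\sum_j(x\cdot g_j)v_j$, has these
properties.
\begin{enumerate}
\item[\rm(a)] Each $\psi(\ee_\nu)$ is within $O(H^{1/4})$ of some
$\zeta_\nu\in\ZZ^d$ with $|\zeta_\nu\cdot\theta|\ll H^{2-d}$.
\item[\rm(b)] $|\psi(\ee_\nu)|\gg H^{1-\eta}$ for some $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a subspace $S\subseteq V$, let $Z(S)$ be the set of integer points
of the body
\[\Omega(S)=\{\xi\in\RR^d:\ |\xi\cdot\theta|\le H^{2-d},\
|\xi|\le H^2,\ {\rm dist}(\xi,US)\le H^{1/4}\}.\]
We use only finitely many subspaces, none depending on $H$, so the
implied constants below are uniform.

{\em Colourings.} Suppose $S=S_1\oplus\cdots\oplus S_n$. If integer
points $\xi_j\in2\Omega(S_j)$ have sum $0$, then each is $O(H^{1/4})$,
and hence each is $0$ by (\ref{eq:sep}). Thus the set
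$P=Z(S_1)+\cdots+Z(S_n)$ has exactly $\prod_j\#Z(S_j)$ elements.

Take a maximal set of points $x\in Z(S)$ whose translates $x+P$ are
pairwise disjoint. These translates lie in $(n+1)\Omega(S)$. That body
is covered by $O(1)$ translates of $\frac12\Omega(S)$, and so it has
$O(\#Z(S))$ integer points. By maximality, the sets $x+P-P$ cover
$Z(S)$. Consequently $Z(S)$ has a colouring with
\begin{equation}\label{eq:colours}
O\Bigl(\#Z(S)\Big/\prod_j\#Z(S_j)\Bigr)
\end{equation}
colours, in which the difference of two points of equal colour is a sum
$\xi_1+\cdots+\xi_n$ with $\xi_j\in\ZZ^d\cap4\Omega(S_j)$.

{\em A subspace with few colours.} For $0\le i\le D$, a {\em node of
level $i$} is a subspace
\[\ell_1\otimes\cdots\otimes\ell_{D-i}\otimes
(\RR^n)^{\otimes i}\otimes\RR^J,\qquad
\ell_1,\ldots,\ell_{D-i}\in\Gamma .\]
Let $h_i\ge0$ be the minimum of $n^{-i}\log_H\#Z(S)$ over the nodes of
level $i$. By (\ref{eq:sep}), the orthogonal projections to $UV$ of the
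points of $Z(V)$ are at mutual distance at least $1$. Hence
$\#Z(V)\ll H^{2\dim V}$ and $h_D\le3J$. So there is $i$ with
$D/2<i\le D$ and $h_i-h_{i-1}\le6J/D$. Let $S$ attain $h_i$, and write
\[S=\ell\otimes\RR^n\otimes V',\qquad
V'=(\RR^n)^{\otimes(i-1)}\otimes\RR^J,\qquad\mu=n^{i-1}.\]
Note that $\mu\ge D/2>4/\eta$.

Consider $n$ bases of $\RR^n$: the standard basis and, for
$2\le\nu\le n$, the basis in which $\ee_\nu$ is replaced by
$\ee_\nu-\ee_1$. Each basis splits $S$ into $n$ nodes of level $i-1$.
The corresponding quantity (\ref{eq:colours}) is $O(H^{6Jn^i/D})$. The
product of the $n$ colourings therefore has
$O(H^{6Jn^2\mu/D})=O(H^{\eta\mu/2})$ colours.

{\em Two points of equal colour.} There are $\mu$ patterns that begin
with $\ell$, have $z$ in the next position, and continue with unit
vectors. Their images are independent subspaces of $S$. Their vectors
$\xi_\iota$ have norm $\gg H^{2\varepsilon}$ and lie within
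$O(H^\varepsilon)$ of the images of these subspaces under $U$. So they
are linearly independent.

Their combinations $\xi$ with integer coefficients in $[0,H^\eta]$ are
thus at least $H^{\eta\mu}$ distinct points, all of norm $O(H^{6/5})$.
At least $H^{\eta\mu-2}$ of them share the integer nearest to
$\xi\cdot\theta$. Subtracting one of these from all of them gives
equally many points of $Z(S)$. Since $\eta\mu-2>\eta\mu/2$, two of the
points have the same colour in all $n$ colourings. Their difference is
a nonzero integer point $\xi\in2\Omega(S)$ of the form
\[\xi=U\Bigl(\ell\otimes\sum_jg_j\otimes v'_j\Bigr)+O(H^{2\eta}),
\qquad v'_j\in V',\quad|v'_j|\ll H^{b_j+\eta}.\]

Put $v_j=U(\ell\otimes\ee_1\otimes v'_j)$, and write
$\sum_jg_j\otimes v'_j=\sum_\nu\ee_\nu\otimes w_\nu$. Then
$\psi(\ee_\nu)=U(\ell\otimes\ee_1\otimes w_\nu)$. Applying
(\ref{eq:sep}) to $\xi$ gives (b). For each of the $n$ bases, the
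colouring decomposes $\xi$, and we take the summand in
$\ZZ^d\cap4\Omega(\ell\otimes\ee_1\otimes V')$. Because the sum of the
nodes is direct, this summand is within $O(H^{1/4})$ of $\psi(\ee_1)$
for the standard basis, and of $\psi(\ee_1)+\psi(\ee_\nu)$ for the
$\nu$-th basis. Taking differences gives (a). \qed
\end{proof}

\begin{lemma}\label{le:sound}
If $g$ spans $\RR^n$ and {\tt Test}$(n,\alpha,\eta)$ has a weakly safe
orbit with parameter $g$, then $g$ is $(\alpha+11\eta)$-singular.
\end{lemma}
\begin{proof}
Take $\psi$ from Lemma~\ref{le:split}. Let $z\in\ZZ^n$ with
$|z|\le H^{1/4}$. Then $\psi(z)$ is within $O(H^{1/2})$ of
$\sum_\nu z_\nu\zeta_\nu$, which is either zero or subject to
(\ref{eq:sep}). Hence
\begin{equation}\label{eq:gap}
|\psi(z)|\ll H^{1/2}\qquad\mbox{or}\qquad|\psi(z)|\gg H^{1-\eta}.
\end{equation}
By Lemma~\ref{le:split}(b) there is a real vector $x$ with $|x|\le1$
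and $|\psi(x)|=H^{1-2\eta}$.

Suppose that $B=B(g,\alpha+11\eta,H)$ has no nonzero integer point. By
Lemma~\ref{le:transfer}, every translate of $c_nB^\circ$ meets $\ZZ^n$.
So some $z\in\ZZ^n$ satisfies
$|(z-x)\cdot g_j|\ll H^{-\alpha_j-11\eta}$ for all $j$. Then
$|z|\ll H^{1/10}$, because $g$ spans $\RR^n$, and
$|\psi(z-x)|\ll H^{1-3\eta}$. Thus $|\psi(z)|=(1+o(1))H^{1-2\eta}$,
contrary to (\ref{eq:gap}). \qed
\end{proof}

\subsection{Write the Guard in \Poly\ and in \Lin}\label{sec:guard}

A {\em specification} consists of finitely many copies of the same {\tt
Test}$(n,\alpha,\eta)$, some further parameters, and finitely many
further polynomial equations over $\QQ$ among all the parameters. An
orbit of a specification is strongly or weakly safe if the further
equations hold and its restriction to every copy is so.

\begin{lemma}\label{le:guard}
For every specification there are a \Poly\ loop and a \Lin\ loop, each
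with additional variables, such that every infinite run restricts to a
weakly safe orbit and every strongly safe orbit extends to an infinite
run.
\end{lemma}
\begin{proof}
Call an expression {\em rotating} if, on each orbit, its value at time
$N$ is $p(N\theta)$ for a trigonometric polynomial $p$ on
$\RR^d/\ZZ^d$ whose degree is bounded independently of the orbit. All
variables except the coefficients of $w$ are rotating, and so are
polynomials in them. Put $m=\max_jm_j$, so that $x_d^{2m}\Phi_\iota$ is
such a polynomial.

For \Poly, add a variable $\delta$ with update $\delta:=\delta/2$.
Replace each equation $P=0$ with $\delta-P^2>0$. For every copy and
every pattern add the condition
\[x_d^{2m}(W^2+\Phi_\iota-1)>0 .\]
A rotating expression that tends to $0$ is identically $0$, by
Kronecker's theorem. So the equations hold in every infinite run, and
the run is weakly safe. Conversely, a strongly safe orbit becomes an
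infinite run if we start with $\delta=1$.

For \Lin, write each equation as two inequalities. For every copy and
every pattern add
\[W\ge1\ \vee\ W\le-1\ \vee\ x_d^{2m}(\Phi_\iota-1)\ge0 .\]
This loop has the two required properties, and only rotating
expressions are multiplied in its guard. We remove the multiplications
one at a time. It suffices to express $r=pq$, for rotating linear
expressions $p$ and $q$, with a new rotating linear expression $r$.

Choose $\theta_0$ such that $e^{2\pi\ii\theta_0}\in\QQ(\ii)$ and
$1,\theta_0,\ldots,\theta_d$ are linearly independent over $\QQ$. The
quotient of a new split Gaussian prime by its conjugate provides one.
Add as variables the coefficients of three trigonometric polynomials in
$(y,\sigma)\in\RR^d/\ZZ^d\times\RR/\ZZ$:
\begin{align*}
&r(y),\qquad\chi(\sigma)=\chi_1\cos2\pi\sigma+\chi_2\sin2\pi\sigma,\\
&\Psi(y,\sigma)=\Psi_1(y)\cos2\pi\sigma+\Psi_2(y)\sin2\pi\sigma .
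\end{align*}
Here $r,\Psi_1,\Psi_2$ have a sufficiently large fixed degree bound.
The update translates the arguments by $(\theta,\theta_0)$, which is a
rational linear map. In the guard, $r,\chi,\Psi$ stand for the values
at the origin, and $\chi'$ stands for $\chi(1/4)$. All four are
rational linear forms. Add the conditions
\[(\chi-1)(\Psi-q)\ge0,\qquad(\chi-p)(\Psi-r)\ge0,\qquad
|\chi|+|\chi'|\ge2+2|p| .\]
Each is a \Lin\ formula. For example, the first is
$(\chi\ge1\wedge\Psi\ge q)\vee(\chi\le1\wedge\Psi\le q)$.

These conditions are closed. So in an infinite run they hold, by
Kronecker's theorem, for the initial functions at every point
$(y,\sigma)$. Fix $y$. By the third condition, the amplitude of $\chi$
exceeds $1+|p(y)|$. Hence $\chi-1$ changes sign at two values of
$\sigma$, which are distinct modulo $1/2$. By the first condition,
$\Psi=q$ at both. So $\Psi-q\chi$ is a combination of $\cos2\pi\sigma$
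and $\sin2\pi\sigma$ that vanishes at both values, and thus
$\Psi=q\chi$. The function $\chi-p$ also changes sign. At such a point
the second condition gives $r=\Psi=pq$.

Conversely, suppose that $q\ge0$ along a given orbit. Then $r=pq$,
$\Psi=q\chi$ and any $\chi$ of large amplitude satisfy the three
conditions. To allow any sign of $q$, add a parameter $c$, apply the
construction to $p(q+c)$ and to $pc$, and subtract. As $q$ is bounded
on each orbit, a large $c$ works. \qed
\end{proof}

\subsection{Encode a Counter Machine by Approximations}

Fix an effectively closed set $\cF\subseteq\RR^k$. We cannot prescribe
the first state of a computation, so we use a machine that restarts
itself at growing intervals.

\begin{lemma}\label{le:machine}
There is a relation $\cR(\sigma,\rho,\rho')$ between $\sigma\in\QQ^k$
and rational state vectors $\rho,\rho'$, given by a Boolean combination
of polynomial inequalities over $\QQ$, with the following properties.
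One coordinate of the state, the {\em clock}, is nonnegative and
increases by $1$ in every step. Moreover:
\begin{enumerate}
\item[\rm(a)] If $t\in\cF$ and $|\sigma_i-t|\le2^{-i}$ for all $i\ge1$,
then there are integer states $\rho_i=O(i+1)$ with
$\cR(\sigma_i,\rho_{i-1},\rho_i)$ for all $i\ge1$.
\item[\rm(b)] Suppose that one state $\rho_0$ starts arbitrarily long
chains with $\cR(\sigma_i,\rho_{i-1},\rho_i)$ for $i\ge1$ and
$|\sigma_i-t|\le5/(i-4)$ for $i\ge5$. Then $t\in\cF$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the pairs $(u,q)$, with $u\in\ZZ^k$ and $q$ a positive
integer, for which $\{x:|qx-u|<2\}$ lies in one of the cubes
enumerating the complement of $\cF$. The smaller cubes
$\{x:|qx-u|<1\}$ cover that complement. Take a deterministic counter
machine \cite{Min} that starts with empty counters, never halts, and
enumerates these pairs. It reports a pair by visiting a special
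instruction while $q$ is in a counter and the entries of $u$ are
differences of counters.

A state consists of an instruction number, the counters, a clock $c$
and a deadline. If $c$ is at least the deadline, the step resets the
machine and sets the deadline to $2c+2$. Otherwise it keeps the
deadline and executes one instruction. At the special instruction it
also requires $|q\sigma-u|\ge1$.

For (a), start with the initial configuration and with clock and
deadline $0$. At step $i$ we have $q\le i$, so
$|q\sigma_i-u|\ge2-i2^{-i}\ge1$. For (b), the times of the resets
depend only on $\rho_0$, and the gaps between them tend to infinity. If
$t\notin\cF$, some enumerated pair has $|qt-u|<1$. This pair is tested
at a fixed distance after every sufficiently late reset. The test fails
once $\sigma_i$ is close enough to $t$, which bounds the length of the
chains. \qed
\end{proof}

Let $\kappa=\sqrt[3]2$. A vector over $\QQ(\kappa)$ has {\em size at
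most $Q$} if it equals $(a+\kappa a'+\kappa^2a'')/q$, where the integer
vectors $a,a',a''$ and the nonzero integer $q$ have norm at most $Q$.
Taking field norms gives, for integers $a,a',a''$ not all zero,
\begin{equation}\label{eq:liou}
|a+\kappa a'+\kappa^2a''|\gg|(a,a',a'')|^{-2}.
\end{equation}
Hence two distinct vectors of size at most $Q$ are at distance
$\gg Q^{-6}$.

An {\em extended state} is a tuple $(\rho,\tau^0,\ldots,\tau^4)$ with
$\tau^j\in\QQ^k$. It may be followed by
$(\rho',\tau,\tau^0,\ldots,\tau^3)$ whenever
$\cR(\tau+\tau^0+\cdots+\tau^3,\rho,\rho')$ holds. Over $\QQ$, this
relation is a projection of the solution set of a system $\Sigma$ whose
equations are affine or of the form $r_ir_j=r_l$. Indeed, $P\ge0$ says
that $P$ is a sum of four squares, and $P\ne0$ says that $P$ has an
inverse. Conjunctions become sums of squares, disjunctions become
products, and intermediate results get their own variables. The added
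variables can be chosen of size polynomial in the size of the two
extended states.

A {\em record} is a solution $r\in\QQ^h$ of $\Sigma$. Its coordinates
include the two extended states, $\old(r)$ and $\new(r)$, and the newly
inserted vector $\tau(r)$.

We store a record as the coefficient of $\kappa$ in an approximation to
a real vector. This coefficient can change freely while the
approximations converge. Let $\cA$ be the set of triples
$b=(\tau,\beta,\gamma)$ in
$\QQ^k\times\QQ(\kappa)^h\times\QQ(\kappa)^{h\times h}$ such that
\begin{itemize}
\item $\beta=a+\kappa r$ with $a,r\in\QQ^h$, and $\tau=\tau(r)$;
\item $r$ satisfies the affine equations of $\Sigma$;
\item for each equation $r_ir_j=r_l$ of $\Sigma$, the coefficient of
$\kappa^2$ in $\gamma_{ij}$ is $r_l$.
\end{itemize}
We say that $b$ {\em carries} $r$. If $\gamma=\beta\otimes\beta$, then
$r$ is a record. Let $\cA_2$ be the set of pairs $(b,b')\in\cA^2$
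carrying $r,r'$ with $\new(r)=\old(r')$. It is defined by affine
equations over $\QQ$.

We use real unknowns $t_p\in\RR^k$ and $v_p\in\RR^h$ for $p\in\ZZ/5$,
and we put $X_p=(t_p,v_p,v_p\otimes v_p)$.

\begin{lemma}\label{le:write}
There is an integer $C_1\ge1$, depending only on $\Sigma$, with this
property. Let $t\in\cF$, let $K\ge2$ be an integer, and put
$Q_i=2^{K^i}$. Then there are $t_p,v_p$ with $\sum_pt_p=t$ such that,
for all large $i$ and $p=i\bmod5$, some element of $\cA_2$ of size at
most $Q_i^{C_1}$ lies within $O(Q_i^{-K^3})$ of $(X_{p-1},X_p)$.
\end{lemma}
\begin{proof}
For $i\ge1$ let $\sigma_i$ be $t$ rounded down to $Q_i^{-1}\ZZ^k$, and
let $\sigma_0=0$. Put $\tau_i=0$ for $i\le0$ and
$\tau_i=\tau_{i-5}+\sigma_i-\sigma_{i-1}$ for $i\ge1$. Then
$\tau_i+\cdots+\tau_{i-4}=\sigma_i$. By Lemma~\ref{le:machine}(a) there
are records $r^1,r^2,\ldots$ with $\tau(r^i)=\tau_i$ and
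$\new(r^i)=\old(r^{i+1})$, where $r^i$ has size polynomial in $Q_i$.

Put $\beta_i=0$ for $i\le0$. For $i\ge1$ choose
$a_i\in Q_i^{-1}\ZZ^h$ so that $\beta_i=a_i+\kappa r^i$ is within
$1/Q_i$ of $\beta_{i-5}$. Put
$b_i=(\tau_i,\beta_i,\beta_i\otimes\beta_i)$. For large $i$, the pair
$(b_{i-1},b_i)\in\cA_2$ has size at most $Q_i^{C_1}$, with $C_1$
independent of $t$ and $K$.

Let $t_p$ and $v_p$ be the limits of $\tau_i$ and $\beta_i$ along
$i\equiv p$. Then $\sum_pt_p=t$ and $|X_p-b_i|\ll1/Q_{i+4}$ for
$i\equiv p$. The error of the pair is therefore
$O(1/Q_{i+3})=O(Q_i^{-K^3})$. \qed
\end{proof}

From now on, fix a power of two $K\ge2^{16}C_1^2$ and put
$E=K^3/(32C_1)$. Then $E\ge13$ and $E^2\ge49K^5$. Given the $X_p$, an
{\em observation} is a tuple $(p,Q,b,b')$ in which $(b,b')\in\cA_2$ has
size at most $Q$ and lies within $Q^{-E}$ of $(X_{p-1},X_p)$. We call
$Q$ its scale.

\begin{lemma}\label{le:read}
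Suppose that, for every $p$ and all large $Q_0$, there is an
observation $(p,Q,b,b')$ with $Q_0\le Q\le Q_0^{K^5}$. Then
$t=\sum_pt_p$ belongs to $\cF$.
\end{lemma}
\begin{proof}
Let $Q_*$ be a large constant, and let $(p,Q,b,b')$ be an observation
with $Q\ge Q_*$. In each of $b$ and $b'$, the vectors $\gamma$ and
$\beta\otimes\beta$ have size $O(Q^2)$ and differ by $O(Q^{-13})$. So
they are equal, and $b$ and $b'$ carry records.

By hypothesis there is an observation $(p-1,Q',c,c')$ with
\[Q^{7/E}\le Q'\le Q^{7K^5/E}\le Q^{E/7}.\]
Both $b$ and $c'$ approximate $X_{p-1}$. They have size at most
$\max(Q,Q')$, and
\[|b-c'|\le2\min(Q,Q')^{-E}\le2\max(Q,Q')^{-7}.\]
Hence $c'=b$.

Start from an observation of very large scale, and repeat this backward
step as long as the scale is at least $Q_*$. The clock of the carried
record decreases by $1$ each time and is nonnegative. So the process
reaches an observation of scale less than $Q_*$. Read forwards, the
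second components carry a chain of records $r^0,r^1,\ldots$ with
$\new(r^{i-1})=\old(r^i)$, and $r^0$ has size less than $Q_*$.

One step divides $\log Q$ by at most $E/7$, so we obtain arbitrarily
long chains. There are finitely many possibilities for $r^0$, so one of
them starts arbitrarily long chains.

The clock of $\new(r^i)$ is at least $i$. Hence the observation whose
second component carries $r^i$ has scale at least $i$. Thus, for
$i\ge1$, $\tau(r^i)$ is within $1/i$ of the corresponding $t_p$.
Consecutive records belong to consecutive residues $p$. For $i\ge5$,
the input $\sigma_i=\tau(r^i)+\cdots+\tau(r^{i-4})$ of the $i$-th step
is therefore within $5/(i-4)$ of $t$. Lemma~\ref{le:machine}(b) gives
$t\in\cF$. \qed
\end{proof}

\subsection{Correctness}

It remains to express the existence of observations as singularity.

\begin{theorem}\label{th:main}
For $\cE\subseteq\RR^k$ the following are equivalent.
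\begin{enumerate}
\item[\rm(i)] $\cE$ is an effective $F_\sigma$ set.
\item[\rm(ii)] $\cE=\NT(L)$ for some \Poly\ loop $L$.
\item[\rm(iii)] $\cE=\NT(L)$ for some \Lin\ loop $L$.
\item[\rm(iv)] $\cE=\NT(L)$ for some \Semi\ loop $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:upper}, we need only derive (ii) and (iii) from (i).
An effective union $\bigcup_i\cF_i$ is a projection of the effectively
closed set $\{(t,i):i\in\NN,\ t\in\cF_i\}$. Projecting $\NT(L)$ just
means designating fewer parameters. So we may assume that $\cE=\cF$ is
effectively closed, and we use the notation of the previous subsection.

Represent an element of $\cA_2$ by an integer vector
$z=(q,a,a',a'')\in\ZZ^{n_0}$, as in the definition of size. Let
$Y_p\subseteq\RR^{n_0}$ be the subspace defined by two groups of linear
equations. The first group consists of the equations of $\cA_2$,
homogenized with $q$ and scaled to have integer coefficients. The
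second group is
\begin{equation}\label{eq:Y}
a+\kappa a'+\kappa^2a''-q\,(X_{p-1},X_p)=0 .
\end{equation}
For fixed $X_{p-1},X_p$, the distance from $z$ to $Y_p$ is comparable
to the largest absolute value of these linear forms at $z$.

Let $\RR^n$ be a direct sum of copies of $\RR^{n_0}$, one for each $j$
with $1\le2^j\le K^5$. Given $n_0$ vectors in $Y_p$, form a family
$g^{(p)}$ as follows. In the $j$-th copy it contains the given vectors,
with exponent $2^j$, and the unit vectors, with exponent
$-4E\cdot2^j$. This family spans $\RR^n$. Let $\alpha$ be its vector of
exponents, which does not depend on $p$.

Choose positive rationals $\lambda$ and $\eta\le1/100$ with
$|\lambda\alpha|\le1/10$ and $11\eta\le\lambda$. Our specification has
five copies of {\tt Test}$(n,\lambda\alpha,\eta)$. Its further
parameters are $t$, $\kappa$, the $t_p$ and $v_p$, and $n_0$ vectors
for each $p$. Its further equations say that $\kappa^3=2$, that
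$t=\sum_pt_p$, that the vectors lie in the respective $Y_p$, and that
the $p$-th copy has parameter $g^{(p)}$. Let $L$ be either loop given
by Lemma~\ref{le:guard}, with $t$ designated.

$(\cF\subseteq\NT(L))$ Let $t\in\cF$. Take $t_p,v_p$ from
Lemma~\ref{le:write}, and choose the $n_0$ vectors so that they span
$Y_p$. Fix $p$ and a large $H$. Let $i\equiv p$ be least with
$Q_i^{2C_1}\ge H$, so that $Q_i^{2C_1}<H^{K^5}$. Then one of the
numbers $S=H^{2^j}$, $1\le2^j\le K^5$, satisfies
$Q_i^{2C_1}\le S\le Q_i^{4C_1}$. Lemma~\ref{le:write} provides an
integer vector $z\ne0$ with
\[|z|\le S^{1/2},\qquad
{\rm dist}(z,Y_p)\ll Q_i^{C_1-K^3}=o(S^{-4E}).\]
Placed in the $j$-th copy, $z$ lies in $B(g^{(p)},\alpha,H)$. So every
$g^{(p)}$ is $\alpha$-singular, and hence $\lambda\alpha$-singular. By
Lemmas~\ref{le:complete} and~\ref{le:guard}, $t\in\NT(L)$.

$(\NT(L)\subseteq\cF)$ Consider an infinite run. By
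Lemmas~\ref{le:guard} and~\ref{le:sound}, every $g^{(p)}$ is
$(\lambda\alpha+11\eta)$-singular, and hence $(\alpha+1)$-singular. Fix
$p$ and a large $Q_0$, and put $H=Q_0^{1/3}$. A nonzero integer point
of $B(g^{(p)},\alpha+1,H)$ has a nonzero component $z$ in some copy
$j$. With $S=H^{2^j}$ we have
\[|z|\ll S^2,\qquad{\rm dist}(z,Y_p)\ll S^{1-4E}.\]
Put $Q=S^3$, so that $Q_0\le Q\le Q_0^{K^5}$. Then $|z|\le Q$, and all
the forms defining $Y_p$ are at most $Q^{-E}$ in absolute value at $z$.
The forms with integer coefficients therefore vanish. Also $q\ne0$,
since otherwise (\ref{eq:liou}) and the forms in (\ref{eq:Y}) would
give $z=0$. Dividing by $q$ yields an observation of scale $Q$ for $p$.
By Lemma~\ref{le:read}, $t\in\cF$. \qed
\end{proof}

\begin{remark}
In the \Lin\ loop, all eigenvalues of $A$ lie in $\QQ(\ii)$ and have
modulus $1$. In the \Poly\ loop the same holds apart from one
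eigenvalue $1/2$. In both, the Jordan blocks have size at most $2$, and
the parameters form a separate identity block of $A$.
\end{remark}

\section{The Conjecture of Xia and Zhang}

\begin{theorem}\label{th:complete}
Termination over $\RR$ is $\Pi^0_2$-complete under many-one reductions
for each of \Poly, \Lin\ and \Semi. For each class, hardness holds for
one fixed matrix and one fixed guard into which a varying integer is
substituted.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{th:upper}. Let
$\cE=\{e\in\NN:\exists i\,\forall j\ T(e,i,j)\}$ be a
$\Sigma^0_2$-complete set, with $T$ decidable. The sets
$\{e\in\NN:\forall j\ T(e,i,j)\}$ are effectively closed in $\RR$,
uniformly in $i$. By Theorem~\ref{th:main}, $\cE=\NT(L)$ for a loop $L$
of the required class. Substitute $e$ for the designated parameter in
the guard. The resulting loop is terminating exactly when
$e\notin\cE$. \qed
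\end{proof}

For \Poly, this proves the conjecture of \cite{XZ} in a stronger form:
termination remains undecidable with an oracle for the halting problem.
Also, in each of the three classes, no sound and effective proof system
proves all true termination statements, and none proves all true
nontermination statements.

\begin{corollary}
For every $k$ there is a single \Lin\ loop $L$, with parameters
$(c,t)\in\RR\times\RR^k$, whose sections $\{t:(c,t)\in\NT(L)\}$ are
exactly the $F_\sigma$ subsets of $\RR^k$. Each effective $F_\sigma$
set is the section at an integer $c$ computable from its description.
The same holds for \Poly.
\end{corollary}
\begin{proof}
List the rational open cubes as $B_0,B_1,\ldots$. Let a point $c$ of
the Cantor set encode, by its ternary digits, a set
$I_c\subseteq\NN^2$. Above $c$ place the set
$\bigcup_i\bigl(\RR^k\setminus\bigcup_{j:(i,j)\in I_c}B_j\bigr)$. Above
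the integer $e+2$ place the effective $F_\sigma$ set with index $e$.
The result is an effective $F_\sigma$ subset of $\RR^{1+k}$, and
Theorem~\ref{th:main} applies. \qed
\end{proof}

\begin{remark}
Xia and Zhang expected undecidability to come from the question whether
a polynomial vanishes infinitely often along a rotation. For a rational
matrix and an algebraic starting point that question is decidable, by
the polynomials $Z_{P,r}$ of Section 2. In our loops the hardness comes
from near misses, at distances that shrink like a power of the time.
\end{remark}

\section{Conclusion}
We have shown that the parameter sets defined by infinite real runs of
linear loops are exactly the effective $F_\sigma$ sets. This holds both
for conjunctions of strict polynomial inequalities and for linear
inequalities combined with conjunction and disjunction. Termination on
all real inputs is $\Pi^0_2$-complete in both cases. The proof
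quantifies over real initial values in an essential way, so it says
nothing about termination from one given rational input. It also uses
very many variables, and it does not determine the least dimension in
which $\Pi^0_2$-completeness holds.

\begin{thebibliography}{99}

\bibitem{Bak64} A. Baker: Approximations to the logarithms of certain
rational numbers. {\it Acta Arithmetica} 10: 315--323, 1964.

\bibitem{Bak75} A. Baker: {\it Transcendental Number Theory}. Cambridge
University Press, 1975.

\bibitem{Blon} V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou
and J.N. Tsitsiklis: Deciding stability and mortality of piecewise
affine dynamical systems. {\it Theoretical Computer Science} 255:
687--696, 2001.

\bibitem{Bra} M. Braverman: Termination of integer linear programs.
{\it CAV} 2006, {\it LNCS 4144}, pp.372--385, 2006.

\bibitem{BL} Y. Bugeaud and M. Laurent: On exponents of homogeneous and
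inhomogeneous Diophantine approximation. {\it Moscow Mathematical
Journal} 5: 747--766, 2005.

\bibitem{Cas} J.W.S. Cassels: {\it An Introduction to the Geometry of
Numbers}, Chapters VIII and XI. Springer, 1959.

\bibitem{DC} J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine and
J. Worrell: On the complexity of the escape problem for linear
dynamical systems over compact semialgebraic sets. arXiv:2107.02060,
2021.

\bibitem{Erd} P. Erd\H{o}s: Representations of real numbers as sums and
products of Liouville numbers. {\it Michigan Mathematical Journal} 9:
59--60, 1962.

\bibitem{HFG} M. Hark, F. Frohn and J. Giesl: Termination of triangular
polynomial loops. arXiv:1910.11588, 2019.

\bibitem{HOW} M. Hosseini, J. Ouaknine and J. Worrell: Termination of
linear loops over the integers. {\it ICALP} 2019.

\bibitem{KKOW} T. Karimov, E. Kelmendi, J. Ouaknine and J. Worrell:
Multiple reachability in linear dynamical systems. arXiv:2403.06515,
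2024.

\bibitem{Khi} A. Khintchine: \"Uber eine Klasse linearer diophantischer
Approximationen. {\it Rend. Circ. Mat. Palermo} 50: 170--195, 1926.

\bibitem{Lech} C. Lech: A note on recurring series. {\it Arkiv f\"or
Matematik} 2: 417--421, 1953.

\bibitem{Mat} Y. Matiyasevich: {\it Hilbert's Tenth Problem}. MIT
Press, 1993.

\bibitem{Min} M. Minsky: {\it Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem{Moo} M. Moosbrugger: Positivity is undecidable for polynomial
maps. arXiv:2612.22225, 2026.

\bibitem{NOW} E. Neumann, J. Ouaknine and J. Worrell: On ranking
function synthesis and termination for polynomial programs. {\it
CONCUR} 2020.

\bibitem{RT} G. Rhin and P. Toffin: Approximants de Pad\'e simultan\'es
de logarithmes. {\it Journal of Number Theory} 24: 284--297, 1986.

\bibitem{TV} T. Tao and V. Vu: {\it Additive Combinatorics}. Cambridge
University Press, 2006.

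\bibitem{Tar} A. Tarski: {\it A Decision Method for Elementary Algebra
and Geometry}. University of California Press, 1951.

\bibitem{Tiw} A. Tiwari: Termination of linear programs. {\it CAV}
2004, {\it LNCS 3114}, pp.70--82, 2004.

\bibitem{XZ} B. Xia and Z. Zhang: Termination of linear programs with
nonlinear constraints. arXiv:0904.3588, 2009.

\bibitem{ZZG} Y. Zhao, T. Zhao and T. Gan: On the termination of linear
constraint loops. arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
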